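\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tr}{\operatorname{tr}}

\title{Sharp thresholds for the linear separability\\ of supervised Laplacian eigenmaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Supervised Laplacian eigenmaps represent labeled data by the bottom eigenvectors of $L_w-\mu L_b$, where $L_w$ and $L_b$ are the Laplacians of a within-class and a between-class graph. The generalization theory of these embeddings assumes that they make the classes linearly separable, which has been proved only for two classes and for almost decoupled groups of classes. We treat any number $M$ of classes with arbitrary between-class weights. We identify a time scale $T$ of the within-class graph such that $M$ eigenvectors separate all samples, with nearly optimal margin, whenever $\mu T$ is small. For every class graph, the threshold $1/T$ is exact up to absolute constants. It is of order $n^{-1/4}$ on expanders with $n$ vertices, and it is exactly $(\sqrt2+o(1))/T$ on sampled manifolds of dimension at least four. When the two graphs have proportional degrees, the threshold becomes the inverse mixing time, and the same law governs the ordinary spectral embedding. Finally, we bound the threshold from both sides for embeddings of higher dimension.
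\end{abstract}

\noindent\textbf{Keywords:} Manifold learning, Laplacian eigenmaps, linear separability, eigenvector perturbation, mixing time

\section{Introduction}

Supervised manifold learning seeks a low-dimensional representation that respects the geometry of each class and moves different classes apart. A standard method extends Laplacian eigenmaps \citep{Belkin03} by splitting the data graph into a within-class and a between-class part. The data are then embedded with the bottom eigenvectors of the difference $L_w-\mu L_b$ of the two Laplacians \citep{Raducanu12}. Later algorithms build on the same objective \citep{Ornek19}. \citet{Vural15} proved generalization bounds for such embeddings under the hypothesis that the embedded training samples are linearly separable.

They also asked when this hypothesis holds. For two classes, they showed that the first eigenvector has opposite signs on the classes for every $\mu$, and they bounded the margin for small $\mu$. For more classes, their result needs groups of classes that are already separable individually, and whose coupling is weaker than the smallest gap between any two eigenvalues. With $N$ samples this gap is $O((1+\mu)/N)$. They left open the case of many classes with no assumption on the between-class weights. To our knowledge it has remained open.

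There are two difficulties. The two-class result is a Perron--Frobenius phenomenon, and it is false for three classes. Moreover, separability is a statement about every sample, so mean-square perturbation bounds do not give it. Single samples can indeed move very far. If one sample is the nearest between-class neighbor of a whole class, it is repelled by all the members of that class at once.

In Section \ref{sec:M}, we solve the problem for embeddings with one dimension per class. We define a quantity $T$ from the within-class graph alone and show that $\mu\le1/(20T)$ guarantees separability, whatever the number of classes and the between-class graph. The guarantee extends well beyond the range in which the eigenvectors are entrywise stable, because the largest displacements always point away from the competing class. We prove a converse for \emph{every} graph: if five or more classes have this graph, some between-class graph destroys separability at a weight of order at most $1/T$. We then obtain a second two-sided law for between-class graphs with balanced degrees. There the threshold is the inverse mixing time, which can be much smaller than the spectral gap.

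In Section \ref{sec:d}, we study how much larger $\mu$ may be when more eigenvectors are kept. In Section \ref{sec:manifold}, we evaluate the thresholds for low-dimensional data, where intrinsic dimension four turns out to be critical, and we compare our results with earlier work. We conclude in Section \ref{sec:conc}.

\section{Separability with one dimension per class}
\label{sec:M}

\subsection{Notation and problem formulation}

We use the setting of \citet[Section 3]{Vural15}. There are $N$ samples with labels $C_i\in\{1,\dots,M\}$. The connected components of the within-class graph $G_w$ are the classes, and the between-class graph $G_b$ joins only samples with different labels. Neither graph has loops or isolated vertices. Their weight matrices are $W_w,W_b$, their degrees are $d_w(i),d_b(i)$, and their degree matrices are $D_w,D_b$. The normalized Laplacians are
\[
L_w=I-D_w^{-1/2}W_wD_w^{-1/2},\qquad L_b=I-A,\qquad A=D_b^{-1/2}W_bD_b^{-1/2}.
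\]
The matrix $A$ is symmetric and entrywise nonnegative, vanishes within classes, and has norm one. Norms without a subscript are Euclidean or spectral.

For $\mu>0$, a $d$-dimensional embedding is a matrix $Y\in\R^{N\times d}$ of orthonormal eigenvectors for the $d$ smallest eigenvalues of $L_w-\mu L_b$, or equivalently of
\[
H=L_w+\mu A .
\]
Our results hold however ties are broken. The samples are represented by the rows of $Y$, or by the rows $z_i$ of $Z=D_w^{-1/2}Y$.

\begin{definition}
The embedding is linearly separable with margin $\gamma>0$ if, for all $k\ne l$, there are a unit vector $v$ and an offset $b$ such that $v^Tz_i+b\ge\gamma/2$ on class $k$ and $v^Tz_i+b\le-\gamma/2$ on class $l$.
\end{definition}

The choice between $Y$ and $Z$ will not matter. Our separating hyperplanes have $b=0$, so they also separate the rows of $Y$, with margin $\gamma\sqrt{d_{\min}}$, where $d_{\min}=\min_id_w(i)$. In our counterexamples, two classes have intersecting convex hulls in both representations.

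Let $V_k=\sum_{i:C_i=k}d_w(i)$ be the volume of class $k$, and put
\[
V_{\max}=\max_kV_k,\qquad \pi_i=d_w(i)/V_{C_i},\qquad \gamma_0=\sqrt{2/V_{\max}} .
\]
If all volumes equal $V$, no representation with $Y^TY=I$ has a margin above $\gamma_0$. Indeed, the $\pi$-means $m_k,m_l$ of $v^Tz_i$ over two classes satisfy $V(m_k^2+m_l^2)\le1$.

We measure the sharpness of our conditions separately for each graph.

\begin{definition}
Let each of the $M$ classes carry a copy of a connected weighted graph $G$. The critical weight $\mu^*(G,d)$ is the infimum of the $\mu>0$ for which some between-class graph gives a $d$-dimensional embedding that is not linearly separable.
\end{definition}

For $M=2$, the Perron--Frobenius theorem gives $\mu^*=\infty$. For $M=3$, join each vertex of class 3 to its copies in classes 1 and 2 with unit weights. Each Laplacian eigenvalue $t$ of $G$ then produces the eigenvalues $t-\mu$, $t$ and $t+\mu$ of $H$, and only the middle one distinguishes class 1 from class 2. These two classes therefore coincide in the embedding as soon as $G$ has $d$ eigenvalues below $\mu$.

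\subsection{Arbitrary between-class graphs}

Let $\lambda$ be the smallest nonzero eigenvalue of $L_w$, and let $L_w^+$ be its pseudoinverse. We define
\begin{equation}
\label{eq:T}
\Gamma_q=\max_i\frac{\|(L_w^+)^qe_i\|}{\sqrt{\pi_i}}\quad(q=1,2),\qquad
T=\sqrt{\Gamma_1/\lambda},\qquad T'=\sqrt{\Gamma_2}.
\end{equation}
Averaging over a class shows that $\Gamma_q^2\ge\sum t^{-2q}$, where $t$ runs over the nonzero eigenvalues of that class. Equality holds when the classes are copies of a vertex-transitive graph. Together with $\Gamma_2\le\Gamma_1/\lambda$, this gives $1/\lambda\le T'\le T$.

\begin{theorem}
\label{thm:upper}
Let $M$, $G_w$ and $G_b$ be arbitrary. If
\[
\kappa:=1-\tfrac12(\mu T)^2-19\,\mu T'>0,
\]
then every embedding of dimension $d\ge M$ is linearly separable with margin $\kappa\gamma_0$. In particular, it is separable whenever $\mu\le1/(20T)$.
\end{theorem}

The proof is in Appendix \ref{pf:upper}. The classes may have different graphs and sizes, and the condition can be checked before $G_b$ is chosen. Our next result shows that it cannot be relaxed for any graph.

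\begin{theorem}
\label{thm:sharp}
For every connected weighted graph $G$ and every $M\ge5$,
\[
\frac1{20\,T}\le\mu^*(G,M)\le\frac{500}{T},\qquad\text{while}\qquad\mu^*(G,M-2)=0 .
\]
Along any sequence of graphs with $T'/T\to0$,
\[
\mu^*(G,M)=\frac{\sqrt2+o(1)}{T}.
\]
\end{theorem}

The proof is in Appendix \ref{pf:sharp}. In the last regime, it maps two samples with different labels to exactly the same point. All the counterexamples can be realized by point sets with the usual Gaussian neighborhood weights.\footnote{Prescribe the squared distance $c-\log w_{ij}$ on each edge and a larger value $c+c'$ on the other pairs. For large $c$ this is a small perturbation of a regular simplex, so it is realized in $\R^{N-1}$. A neighborhood graph with weights $e^{-\|x_i-x_j\|^2}$ then has the weights $e^{-c}w_{ij}$, and hence the prescribed normalized Laplacians.}

The square root in the definition of $T$ has the following origin. To first order in $\mu$, a sample can move by about $\mu\Gamma_1$ times the distance between the classes. An argument based on entrywise stability must therefore stop at $\mu\approx1/\Gamma_1$. Along the direction that separates classes $k$ and $l$, however, this large displacement has the favorable sign. Harm is done only at second order. Class $l$ deforms a third class by $\mu/\lambda$, and this deformation acts on a sample of class $k$ with the gain $\mu\Gamma_1$. The product is $(\mu T)^2$.

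For example, let $G$ be a regular graph on $n$ vertices with $\lambda$ bounded below. Then $\Gamma_1$ is of order $\sqrt n$. Entrywise stability ends at $\mu\approx n^{-1/2}$, but separability lasts until $\mu\approx n^{-1/4}$.

\subsection{Balanced between-class graphs}

Large displacements come from samples whose between-class degree is out of proportion. With $\beta_i=d_w(i)/d_b(i)$, we measure this by
\[
\rho=\max_i\sum_j\frac{W_b(i,j)}{d_b(i)}\sqrt{\frac{\beta_j}{\beta_i}}\ \le\ \sqrt{\frac{\max_i\beta_i}{\min_i\beta_i}} .
\]
We call $G_b$ \emph{balanced} if $\beta_i$ is constant, in which case $\rho=1$. We write $\mu^*_{\rm bal}$ for the critical weight when only balanced graphs are allowed.

Let $\cL=I-D_w^{-1}W_w$, so that $P_t=e^{-t\cL}$ is the continuous-time random walk on $G_w$. Its \emph{mixing time} $\tau$ is the first time at which, from every starting vertex, the walk is within total variation distance $1/4$ of the distribution $\pi$ on its class.

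\begin{theorem}
\label{thm:bal}
Let $M$, $G_w$ and $G_b$ be arbitrary, and let $d\ge M$.
\begin{enumerate}
\item[(i)] If $\mu\rho\tau<1/50$, the embedding is linearly separable with margin $(1-50\mu\rho\tau)\gamma_0$.
\item[(ii)] If the $(d+1)$-th smallest eigenvalue of $L_w$ is at least $\mu\rho\,(9+2\log(V_{\max}/d_{\min}))$, the embedding is linearly separable with margin $0.4\,\gamma_0$.
\end{enumerate}
\end{theorem}

\begin{theorem}
\label{thm:balsharp}
For every connected weighted graph $G$ and every $M\ge5$,
\[
\frac1{50\,\tau}\le\mu^*_{\rm bal}(G,M)\le\frac{7700}{\tau}.
\]
\end{theorem}

These theorems are proved in Appendices \ref{pf:bal} and \ref{pf:balsharp}. They show that the spectral gap does not determine separability, even for balanced graphs. On 3-regular expanders, $\lambda$ is of order one and $\tau$ is of order $\log n$, so separability can fail at $\mu\approx1/\log n$. The same example shows that the logarithm in part (ii) is necessary. Balancing is nevertheless very useful here, since it raises the threshold from $n^{-1/4}$ to $1/\log n$.

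The proofs also apply to the ordinary spectral embedding, which is computed without labels.

\begin{corollary}
\label{cor:unsup}
Let a weighted graph be partitioned into $M$ classes that induce connected subgraphs. Let $\epsilon$ be the largest fraction of the degree of a vertex that leaves its class. Let $\tau$ be the mixing time of the continuous-time walk on this graph when jumps between classes are suppressed. If $\epsilon\tau<1/100$, the bottom $M$ eigenvectors of the normalized Laplacian separate the classes linearly.

Conversely, four copies of any connected graph can be joined so that $\epsilon\tau\le1100$ and the bottom four eigenvectors do not separate them.
\end{corollary}

The proof is in Appendix \ref{pf:unsup}.

\section{Separability of embeddings of higher dimension}
\label{sec:d}

We return to arbitrary between-class graphs and ask what is gained by keeping more than $M$ eigenvectors. The spectrum need not have a gap at the $d$-th eigenvalue, so the embedding itself may be unstable under arbitrarily small perturbations. Its separability can still be controlled.

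Let $\Pi_s$ be the projector on the eigenvectors of $L_w$ with eigenvalues below $s$. For $\Lambda>0$ and $p\ge1$, define
\[
\omega_p(\Lambda)=\max_{a\ge0,\ a\ne0}\frac{\|\Lambda(L_w+\Lambda)^{-1}a\|}{\|\Pi_{\Lambda/p}\,a\|}\ \ge1 .
\]
This number measures how much of a nonnegative vector can remain at high frequencies after one smoothing step. It increases with $p$ to a finite limit, so an integer $p$ as in the next theorem always exists.

\begin{theorem}
\label{thm:dupper}
Let $M$, $G_w$ and $G_b$ be arbitrary, let $M\le d<N$, and let $\Lambda$ be the $(d+1)$-th smallest eigenvalue of $L_w$. Let $p$ be an integer with $p\ge6+2\log\omega_p(\Lambda)$. The $d$-dimensional embedding is linearly separable if
\[
\mu\le\frac{\Lambda}{20\,p\,\sqrt{\omega_p(\Lambda)}} .
\]
\end{theorem}

\begin{theorem}
\label{thm:dlower}
Let $G$ be a connected weighted graph and $M\ge5$. Let $\Lambda$ be a nonzero Laplacian eigenvalue of $G$, and let $j$ be the number of its eigenvalues below $\Lambda/16$. For every $d\le M(j+1)/2$,
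\[
\mu^*(G,d)\le\frac{700\,\Lambda}{\sqrt{\omega_1(\Lambda)}} .
\]
\end{theorem}

The proofs are in Appendix \ref{pf:d}. Both bounds have the form $\Lambda/\sqrt\omega$. For $\Lambda=\lambda$, the number $\omega_p$ does not depend on $p$ and is of order $\lambda\Gamma_1$, so this expression is of order $1/T$. In general the two bounds differ through the logarithmic parameter $p$ and through constant factors in the spectral level and the dimension. Unlike in Section \ref{sec:M}, we do not claim that they agree up to constants for every graph.

\section{Thresholds for low-dimensional data}
\label{sec:manifold}

\subsection{Dependence on the intrinsic dimension}

Consider a class supported on a bi-Lipschitz image of $[0,1]^D$ in a Hilbert space. Draw $n$ independent samples from a distribution whose density on the cube is bounded above and below. Let $G$ join the samples at distance at most $r\le1$, with weights between two positive constants. Below, $C_0$ and the constants in $\asymp$ and $\lesssim$ depend only on $D$ and on these bounds.

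\begin{corollary}
\label{cor:sample}
Let $nr^D\ge C_0\log n$ and $M\ge5$. With probability at least $1-1/n$,
\[
\mu^*(G,M)\asymp\frac1T\asymp\min\{r^2,\ r\,n^{-1/4}\},\qquad
\mu^*_{\rm bal}(G,M)\asymp\frac1\tau\asymp r^2 .
\]
If moreover $r\to0$ and $nr^4\to\infty$, then $\mu^*(G,M)=(\sqrt2+o(1))/T$ on these events. The condition $nr^4\to\infty$ is automatic for $D\ge4$.
\end{corollary}

The proof, in Appendix \ref{pf:sample}, estimates $\lambda$, $\Gamma_q$ and $\tau$ for one class. By a union bound, the sufficient conditions therefore also hold for independently sampled classes on different manifolds. For comparison, the two-class margin bound of \citet[Section 3.2]{Vural15} requires $\mu\lesssim r^{1-D}n^{-2}$ on these graphs.

For regularly sampled tori, we can follow the threshold through all dimensions $d$ up to a constant fraction of $N$.

\begin{corollary}
\label{cor:grid}
Let $G$ be the nearest-neighbor graph on $\mathbb Z_m^D$ with $m\ge3$, let $M\ge5$, and let $M\le d\le c_DN$ for a suitable $c_D>0$. Put $x=d/N$. If $D\le3$, then $\mu^*(G,d)\asymp x^{2/D}$. If $D\ge4$, then
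\[
x^{1/D+1/4}\,\big(\log(1/x)\big)^{-C_D}\ \lesssim\ \mu^*(G,d)\ \lesssim\ x^{1/D+1/4}.
\]
\end{corollary}

The proof is in Appendix \ref{pf:grid}. Thus a fixed weight $\mu$ is safe against all between-class graphs only if the dimension of the embedding is proportional to the number of samples.

\subsection{Relation to previous results}

Several works show that a spectral embedding places most samples of well-separated clusters near orthogonal directions \citep{Schiebinger15,Peng17,Trillos21}, or that it admits a linear classifier with small error \citep{HaoChen21}. These are average statements, governed by eigenvalues. Corollary \ref{cor:unsup} identifies the mixing time as the corresponding quantity when no sample may be misplaced.

Entrywise eigenvector bounds were developed by \citet{Eldridge18}, \citet{Abbe20} and \citet{Damle20}, among others. The closest result is that of \citet{Boedihardjo21}. They control every row of the ordinary spectral embedding when the between-class degrees are at most a multiple of the spectral gap divided by $\log N$. Since $\tau=O(\lambda^{-1}\log(V_{\max}/d_{\min}))$, Theorem \ref{thm:bal}(i) refines that type of condition. Its proof is a classical resolvent argument \citep{Kato66}, and the link between mixing and sensitivity is familiar for stationary distributions \citep{Mitrophanov05}. The main new point in the balanced case is the converse for every graph. Theorems \ref{thm:upper} and \ref{thm:dupper} are of a different kind, as they hold where entrywise stability fails.

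Our proofs borrow several devices. Splitting eigenvectors into even and odd ones to defeat a spectral method goes back to \citet{Guattery98}, and signed matrices arise as odd parts of two-fold covers in \citet{Bilu06}. The maximal function in Appendix \ref{pf:balsharp} follows an idea of \citet{Basu17}. Appendix \ref{pf:sample} uses Nash's method \citep[see][]{Diaconis96}, and Appendix \ref{pf:grid} uses Wiener's positivity argument \citep[see][]{Shapiro75}.

\section{Conclusions}
\label{sec:conc}

One eigenvector per class makes supervised Laplacian eigenmaps linearly separable, provided that $\mu$ lies below a threshold set by the within-class graph. The threshold is of order $1/T$ in general and of order $1/\tau$ for balanced degrees, and neither order can be improved for any graph. This supplies the separability hypothesis of the known generalization bounds and gives a computable rule for choosing $\mu$. Our converses are worst-case statements about the between-class graph, for five or more classes with a common graph. A particular between-class graph may tolerate a larger weight. The regularity of the out-of-sample interpolator, which those bounds also require, is a separate question.

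\appendix

\section{Proof of the results in Section \ref{sec:M}}

\subsection{Proof of Theorem \ref{thm:upper}}
\label{pf:upper}\begin{proof}
Write $L=L_w$. Let $\phi_k$ be the unit vector with entries $\sqrt{\pi_i}$ on class $k$ and zero elsewhere. These vectors span $\ker L$, and we denote the projector on this space by $\Pi$. For $s>0$, the matrix $(L+s)^{-1}$ is block diagonal and entrywise nonnegative, by its Neumann series.

Fix $k\ne l$. Call $\nu\ne0$ a \emph{contrast} if it is nonnegative on class $k$, nonpositive on class $l$, and zero elsewhere. Let $\mathcal K$ be the convex hull of $\{z_i:C_i=k\}\cup\{-z_i:C_i=l\}$. If $\mathcal K$ is at distance at least $\gamma/2>0$ from the origin, the direction of its nearest point separates the two classes with margin $\gamma$ and no offset. Each point of $\mathcal K$ equals $Y^T\nu$ for a contrast with
\[
1=\sum_i|\nu_i|\sqrt{d_w(i)}=\sqrt{V_k}\,|\phi_k^T\nu|+\sqrt{V_l}\,|\phi_l^T\nu|\le\sqrt{2V_{\max}}\,\|\Pi\nu\| .
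\]
It therefore suffices to prove $\|Y^T\nu\|\ge\kappa$ for every contrast with $\|\Pi\nu\|=1$.

Fix such a $\nu$ and let $f_0=\Pi\nu$, which is also a contrast. The triangle inequality within each of the two classes, and orthogonality between them, give
\begin{equation}
\label{eq:Gnu}
\|(L^+)^q\nu\|\le\Gamma_q,\qquad q=1,2 .
\end{equation}
Put $\theta=\mu T'$ and $\delta=2\mu/\lambda\le2\theta$. Since $\kappa>0$, we have $\theta<1/19$ and $(\mu T)^2<2$.

By Weyl's inequality, the first $M$ eigenvalues of $H$ lie in $[-\mu,\mu]$ and the others are at least $\lambda-\mu$. Let $\Pi'$ be the projector on the first $M$ eigenvectors, and let $f=\Pi'f_0$. Then $\|Y^T\nu\|\ge\nu^Tf$. From $\|(I-\Pi')\Pi\|\le\|H\Pi\|/(\lambda-\mu)\le\delta$ we get
\[
\|f-f_0\|\le\delta,\qquad\|\Pi f-f_0\|\le\delta^2,\qquad\nu^T\Pi f=f_0^Tf\ge1-\delta^2 .
\]
Also $\|LHf\|\le\|H^2f\|+\mu\|Hf\|\le2\mu^2$. Since $L=H-\mu A$,
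\begin{equation}
\label{eq:f}
f=\Pi f+(L^+)^2LHf-\mu L^+Af .
\end{equation}
Hence $f=f_0-\mu L^+Af_0+e$ with $\|e\|\le\delta^2+\delta^2/2+\delta^2/2=2\delta^2$. Insert this in the last term of \eqref{eq:f} and use \eqref{eq:Gnu}. This gives
\begin{equation}
\label{eq:expand}
\nu^Tf\ge1-\delta^2-2\theta^2-2\mu\Gamma_1\delta^2-\mu\,\nu^TL^+Af_0+\mu^2\,\nu^TL^+AL^+Af_0 .
\end{equation}

For the first-order term, we use the identity
\[
L^+=(L+s)^{-1}-s^{-1}\Pi+s(L+s)^{-1}L^+ .
\]
The vector $(L+s)^{-1}\nu$ is a contrast, whereas $Af_0$ is nonpositive on class $k$ and nonnegative on class $l$. Their inner product is at most zero. With $s=1/T'$ we obtain
\[
\nu^TL^+Af_0\le s^{-1}+s\Gamma_2=2T' .
\]
For the second-order term, the spectrum of $AL^+A$ lies in $[0,1/\lambda]$, and $L^+\nu$ is orthogonal to $f_0$. Therefore
\[
|\nu^TL^+AL^+Af_0|=\Big|(L^+\nu)^T\Big(AL^+A-\frac{I}{2\lambda}\Big)f_0\Big|\le\frac{\Gamma_1}{2\lambda}=\frac{T^2}2 .
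\]
Finally, $\delta^2+2\theta^2\le6\theta^2\le\theta$ and $2\mu\Gamma_1\delta^2=4\delta(\mu T)^2\le16\theta$. Thus \eqref{eq:expand} gives $\nu^Tf\ge\kappa$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}
\label{pf:sharp}

Let $G$ have $n$ vertices, normalized Laplacian $L_G$ and degree matrix $D_G$. We write vectors on the $M$ copies of $G$ in blocks. Suppose that $a\ge0$ is nonzero and that $(a,-a,0,\dots,0)$ is orthogonal to the columns of $Y$. Then the convex hulls of classes 1 and 2 meet. The common point has weights proportional to $a$ in $Y$, and to $D_G^{1/2}a$ in $Z$. We give two constructions of such a vector.

\begin{lemma}
\label{lem:twin}
Let $M\ge5$ and $\Lambda>0$, and suppose that $L_G$ has at least $j$ eigenvalues in $[0,\Lambda]$. There is a balanced $G_b$ for which, at $\mu=7\Lambda$, no embedding of dimension $d\le Mj/2$ is separable. There is also a balanced $G_b$ for which the embedding of dimension $M-2$ is not separable for any $\mu>0$.
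\end{lemma}

\begin{proof}
For $m\ge5$, let $Q_m$ be the symmetric $m\times m$ matrix with zero diagonal and entries
\[
Q_{12}=0,\qquad Q_{1l}=Q_{2l}=\frac1{m-2},\qquad Q_{ll'}=\frac{m-4}{(m-2)(m-3)}\qquad(l,l'\ge3,\ l\ne l').
\]
It is stochastic and annihilates $e_1-e_2$. Its other eigenvalues are $1$, $-2/(m-2)$, and $-Q_{34}$ with multiplicity $m-3$.

Choose $m\in\{5,6\}$ with the parity of $M$. Let $Q$ be the direct sum of $Q_m$ and $(M-m)/2$ transposition matrices of size two. At least $M/2$ eigenvalues of $Q$ are at most $-1/6$. The weights $W_b=Q\otimes D_G$ are balanced and give
\[
H=I\otimes L_G+\mu\,Q\otimes I .
\]
For $\mu=7\Lambda$, this matrix has at least $Mj/2$ negative eigenvalues. The vectors $(a,-a,0,\dots,0)$ form an invariant subspace on which $H$ is positive semidefinite, so they are orthogonal to the corresponding eigenvectors.

For the second claim take $Q=Q_M$. Then $H$ has at least $M-2$ negative eigenvalues for every $\mu>0$.
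\end{proof}

The second construction realizes a signed coupling with nonnegative weights. Given $n\times n$ matrices $C$, $S$ and a symmetric $K$, with $S\ge|C|$ and $K\ge0$ entrywise, let $B(C,S,K)$ be the symmetric block matrix whose only nonzero blocks above the diagonal are
\[
B_{13}=B_{24}=\tfrac12(S+C),\qquad B_{14}=B_{23}=\tfrac12(S-C),\qquad B_{12}=B_{34}=K .
\]
It is nonnegative and commutes with the simultaneous exchange of classes $1\leftrightarrow2$ and $3\leftrightarrow4$. The \emph{odd} vectors $(f,-f,g,-g,0,\dots,0)$ thus form an invariant subspace, on which $L_w+B$ acts as
\begin{equation}
\label{eq:odd}
(f,g)\mapsto\big((L_G-K)f+Cg,\ (L_G-K)g+C^Tf\big).
\end{equation}
Since $(a,-a,0,\dots,0)$ is odd, only odd eigenvectors need to be examined.

\begin{lemma}
\label{lem:spike}
Let $M\ge4$, let $\Lambda>0$ be an eigenvalue of $L_G$, and let $j$ be the number of eigenvalues below $\Lambda/16$. Let $\Pi_\Lambda$ be the spectral projector of $L_G$ for $[0,\Lambda)$. Suppose that $a\ge0$ satisfies
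\[
\|\Pi_\Lambda a\|=1,\qquad\varrho:=\Lambda\,\|L_G^+(I-\Pi_\Lambda)a\|\ge5000 .
\]
Then $\mu^*(G,d)\le4\Lambda/\sqrt\varrho$ for all $d\le Mj$. If $\Lambda=\lambda$, the factor $4$ can be replaced by $\sqrt2+146/\varrho$.
\end{lemma}

\begin{proof}
Dividing $L_G$ and $\mu$ by $\Lambda$, we may assume $\Lambda=1$. Let $h$ be a unit vector with $L_Gh=h$. We will take $C=uh^T$, with $u$ chosen so that all the low odd eigenvectors are orthogonal to $a$.

Let $\sigma$ be the spectral measure of $a$ for $L_G$. Then $\sigma([0,1))=1$ and $\int_{t\ge1}t^{-2}d\sigma=\varrho^2$. On the disc $|z|\le1/4$, define
\[
J_i(z)=\varrho^{-2}\int_{t\ge1}\frac{d\sigma(t)}{t^i(t-z)},\qquad i=1,2 .
\]
These functions satisfy $J_1(0)=1$, $|J_1-1|\le1/3$ and $|J_2|\le4/3$.

Consider the functions $q$ that are continuous on the disc, holomorphic inside it, real on the real axis, and bounded by $3$. For such a function put
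\[
I_q(z)=\int_{[0,1/8]}q(t)\,\frac{q(t)-q(z)}{t-z}\,d\sigma(t).
\]
On the boundary circle we have $|t-z|\ge1/8$. The maximum principle gives $\|I_q\|_\infty\le144$ and $\|I_q-I_{\tilde q}\|_\infty\le96\|q-\tilde q\|_\infty$. Hence the map $q\mapsto(1-z-(I_q+J_2)/\varrho)/J_1$ is a contraction of this set into itself. Its fixed point satisfies
\begin{equation}
\label{eq:fixed}
q(z)J_1(z)+\frac{I_q(z)+J_2(z)}{\varrho}=1-z .
\end{equation}
As $|I_q+J_2|\le146$, the function $q$ has no zero in the disc, and $|q(0)-1|\le146/\varrho$.

Let $\psi(t)$ equal $q(t)$ on $[0,1/8]$, zero on $(1/8,1)$, and $-1/(\varrho t)$ on $[1,\infty)$. For $z\in[-1/4,1/8]$, let $\chi_z(t)=(\psi(t)-q(z))/(t-z)$, with the value $q'(z)$ at $t=z$. Set
\[
u=\varrho^{-1/2}\psi(L_G)a,\qquad v_z=\varrho^{-1/2}\chi_z(L_G)a .
\]
Then $\|u\|^2\le10/\varrho$. If $\Lambda=\lambda$, then $\|u\|^2=(q(0)^2+1)/\varrho$. The inner product $u^Tv_z=\varrho^{-1}\int\psi\chi_z\,d\sigma$ is exactly the left side of \eqref{eq:fixed}. Therefore
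\begin{equation}
\label{eq:vz}
u^Tv_z=1-z,\qquad(L_G-z)v_z=u-\varrho^{-1/2}q(z)\,a .
\end{equation}

Take $C=uh^T$, $S=|C|$ and $K=0$. Let $(f,g)$ be an eigenvector of \eqref{eq:odd} with eigenvalue $z\in[-1/4,1/8]$, and let $c=h^Tg$. The eigenvalue equations give $(L_G-z)f=-cu$ and $(1-z)c=-u^Tf$. By \eqref{eq:vz},
\[
\varrho^{-1/2}q(z)\,a^Tf=u^Tf-v_z^T(L_G-z)f=u^Tf+c(1-z)=0 .
\]
Thus $a^Tf=0$.

It remains to obtain a between-class graph. The matrix $B(C,S,0)$ has norm $\max(\|S\|,\|C\|)=\|u\|$. Add a small $\eta>0$ to every entry of every off-diagonal block, except for the blocks joining class 1 to class 2 and class 3 to class 4. The resulting matrix $B$ is irreducible, and its action on odd vectors is unchanged. Its norm $\mu$ tends to $\|u\|$ as $\eta\to0$, so we may assume $\mu\le4/\sqrt\varrho<1/16$. Let $\xi>0$ be its Perron vector. The weights $W_b(i,i')=\xi_iB_{ii'}\xi_{i'}$ have degrees $\mu\xi_i^2$, and hence $\mu A=B$.

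By Weyl's inequality, the first $Mj$ eigenvalues of $H$ lie in $[-1/16,1/8]$. We have shown that $(a,-a,0,\dots,0)$ is orthogonal to all eigenvectors in this range.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Theorem \ref{thm:upper} gives $T\mu^*(G,M)\ge1/20$. It also gives $\liminf T\mu^*(G,M)\ge\sqrt2$ when $T'/T\to0$. Lemma \ref{lem:twin} gives $\mu^*(G,M-2)=0$.

For the upper bounds, take $\Lambda=\lambda$ and $a=e_i/\sqrt{\pi_i}$, where $i$ attains $\Gamma_1$. Then $\varrho=\lambda\Gamma_1=(\lambda T)^2$, so $\Lambda/\sqrt\varrho=1/T$. If $\varrho\ge5000$, Lemma \ref{lem:spike} gives $T\mu^*(G,M)\le\sqrt2+146/\varrho$. Otherwise, Lemma \ref{lem:twin} with $j=2$ gives $T\mu^*(G,M)\le7\sqrt\varrho<500$. Finally, $\varrho\ge(T/T')^2$ tends to infinity when $T'/T\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bal}}
\label{pf:bal}

\begin{proof}
We conjugate by $D_w^{1/2}$. The columns of $Z$ are eigenvectors of $\cL+E$, where $E=\mu D_w^{-1/2}AD_w^{1/2}$. Both operators are self-adjoint for the norm $\|f\|_w=\|D_w^{1/2}f\|$, and $\Pi$ now takes the $\pi$-mean on each class. Let $\|\cdot\|_\infty$ denote the maximum norm and its operator norm. Then $\|E\|_\infty=\mu\rho=:\varepsilon$, which also bounds the spectral radius of $E$.

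Let $f_0$ equal $1$ on class $k$, $-1$ on class $l$, and zero elsewhere, so that $\|f_0\|_w\le2/\gamma_0$. If $f$ lies in the column space of $Z$ and $\|f-f_0\|_\infty\le\alpha<1$, then $f$ separates these classes with margin $2(1-\alpha)/\|f\|_w$.

(i) We have $\|P_\tau-\Pi\|_\infty\le1/2$. Hence $\lambda\ge(\log2)/\tau$, and $\|P_t\|_\infty\le2^{-\lfloor t/\tau\rfloor}$ on $\ker\Pi$. On this space, $\cL^{-1}=\int_0^\infty P_t\,dt$ thus has norm at most $2\tau$. Let $|z|=1/(4\tau)$. Then $(\cL-z)^{-1}$ has norm at most $4\tau$ both on the kernel and on the range of $\Pi$. Since $\|\Pi\|_\infty=1$ and $\|I-\Pi\|_\infty\le2$, we get $\|(\cL-z)^{-1}\|_\infty\le12\tau$.

By Weyl's inequality, this circle encloses exactly the first $M$ eigenvalues of $\cL+E$. Let $\Pi'$ be their spectral projector. Integrating the difference of the two resolvents over the circle gives
\[
\|\Pi'-\Pi\|_\infty\le\frac1{4\tau}\cdot\frac{(12\tau)^2\varepsilon}{1-12\tau\varepsilon}\le50\,\varepsilon\tau .
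\]
The claim follows with $f=\Pi'f_0$.

(ii) Let $\Lambda$ be the eigenvalue in the statement, let $t=1/(4\varepsilon)$, and put $g=e^{-t(\cL+E)}f_0$. Since $P_tf_0=f_0$, the Duhamel series gives $\|g-f_0\|_\infty\le e^{1/4}-1$. Let $f$ be the orthogonal projection of $g$ on the column space of $Z$. The remaining eigenvalues are at least $\Lambda-\varepsilon$, so
\[
\|g-f\|_\infty\le e^{-t(\Lambda-\varepsilon)}\sqrt{2V_{\max}/d_{\min}}\le\sqrt2\,e^{-2}.
\]
Thus $\|f-f_0\|_\infty\le0.48$ and $\|f\|_w\le2e^{1/4}/\gamma_0$. The margin is at least $0.52\,e^{-1/4}\gamma_0\ge0.4\,\gamma_0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:balsharp}}
\label{pf:balsharp}

\begin{proof}
The lower bound is Theorem \ref{thm:bal}(i). If $\lambda\tau\le1100$, the upper bound follows from Lemma \ref{lem:twin} with $\Lambda=\lambda$ and $j=2$. Assume therefore that $\lambda\tau>1100$. We work in $L^2(\pi)$ on one copy of $G$. In the definition of $B$ and in \eqref{eq:odd}, transposes then become adjoints and $L_G$ becomes $\cL$.

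We first find a function that is small on average but remains visible to the walk for a long time. By the definition of $\tau$, there are a vertex $x$ and a set $U$ such that $\xi=1_U-\pi(U)$ satisfies $P_\tau\xi(x)=1/4$. Put
\[
F=\sup_{t\ge\tau/2}|P_t\xi|\le\int_{\tau/2}^\infty|\cL P_t\xi|\,dt .
\]
Then $0\le F\le1$. Since $\|\cL P_t\xi\|_{L^2(\pi)}\le\lambda e^{-\lambda t}$ when $\lambda t\ge1$, we have $\|F\|_{L^2(\pi)}\le e^{-\lambda\tau/2}<1/16$. For $t\le\tau/2$,
\[
P_tF(x)\ge P_tP_{\tau-t}\,\xi(x)=1/4 .
\]
Let $s=8/\tau$ and $R=s(\cL+s)^{-1}$. The operator $R^2=\int_0^\infty s^2te^{-st}P_t\,dt$ averages $P_t$ over a time with mean $\tau/4$. Markov's inequality gives $R^2F(x)\ge1/8$. With $F_0=F-\Pi F$, the function
\[
f=1-16R^2F_0
\]
therefore has mean one and satisfies $f(x)<0$.

We now make $f$ the first component of an eigenvector. For $z\in\{-s,0\}$, put
\[
g=16s^{-1}(\cL-z)R^2F_0,\qquad w=16sR^2F_0-(\cL-z)g,\qquad p=\langle w,g\rangle-z .
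\]
The value $z=0$ is needed only in Appendix \ref{pf:unsup}. Both $g$ and $w$ have mean zero. Define
\[
Cv=s(v-\Pi v)+\langle w,v\rangle1,\qquad\text{so that}\qquad C^*v=s(v-\Pi v)+\langle1,v\rangle w .
\]
Substitution shows that, with $K=p\Pi$, the map \eqref{eq:odd} has the eigenvector $(f,g)$ with eigenvalue $z$, and the eigenvector $(0,1)$ with eigenvalue $-p$. Explicitly,
\[
\begin{array}{lll}
z=-s:&g=16RF_0,&w=16s(R^2-I)F_0,\\
z=0:&g=16R(I-R)F_0,&w=16s(2R-I)F_0 .
\end{array}
\]
In both cases $|w|\le48s$ and $|\langle w,g\rangle|\le256s\|F_0\|_{L^2(\pi)}^2\le s$. Hence $S=sI+49s\Pi$ dominates $|C|$ entrywise. For $z=-s$ we have $0\le p\le2s$.

Take $z=-s$. On the first four classes, $B(C,S,p\Pi)$ has constant row sums $b=50s+p$. Since $\|F_0\|_{L^2(\pi)}\le e^{-550}$, in fact $b\le51.5s$. If $M$ is even, let $\mu=b$. If $M$ is odd, let $\mu=4b/3$ and join class 5 to each of the first four classes by the block $(\mu/4)\Pi$. Join the remaining classes in pairs by the blocks $\mu I$. The action on odd vectors is unchanged. The resulting operator $B$ is self-adjoint and nonnegative, with all row sums equal to $\mu$. Thus $W_b=D_wB/\mu$ is a balanced between-class graph for which $E=B$.

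We have $\mu\le550/\tau<\lambda/2$. By Weyl's inequality, exactly $M$ eigenvalues of $\cL+B$ are at most $\mu$, and exactly two of them belong to the odd subspace. The odd part of the embedding is therefore spanned by $(f,g)$ and $(0,1)$. As $f$ takes both signs, some probability vector $a$ satisfies $\sum_ya_yf(y)=0$. With these weights, classes 1 and 2 have the same average in $Z$. The same holds in $Y$ with weights proportional to $D_G^{-1/2}a$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:unsup}}
\label{pf:unsup}

\begin{proof}
Let $\Delta=D_w+D_b$. The random-walk Laplacian of the whole graph is the sum of $\Delta^{-1}(D_w-W_w)$ and $E=\Delta^{-1}(D_b-W_b)$. The first operator generates the walk in the statement, and $\|E\|_\infty\le2\epsilon$. Both are self-adjoint for the weights $\Delta$, so the proof of Theorem \ref{thm:bal}(i) applies with $\varepsilon=2\epsilon$.

For the converse, let $\lambda$ and $\tau_0$ be the spectral gap and the mixing time of the given graph. We add the edges $D_wB$, where $B$ is self-adjoint and nonnegative, vanishes within classes, and has row sums $\mu$. The random-walk Laplacian becomes $(\cL-B+\mu I)/(1+\mu)$, and $\epsilon\tau=\mu\tau_0$.

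If $\lambda\tau_0\le1100$, take $\mu=\lambda$ and join class 1 to class 2, and class 3 to class 4, by the blocks $\mu I$. Then $\cL-B$ has at least four nonpositive eigenvalues, while its odd eigenvalues are at least $\mu$. Classes 1 and 2 therefore coincide in the embedding.

Otherwise use the construction of Appendix \ref{pf:balsharp} with $z=0$. On functions of mean zero, the spectrum of $R$ lies in $[0,1/2]$, so $-s\le p\le0$. Take $B=B(-C,S,-p\Pi)$, for which $\mu\le51s=408/\tau_0<\lambda/2$. On odd vectors, $\cL-B$ acts as \eqref{eq:odd} with $K=p\Pi$. The last paragraph of that proof now applies unchanged.
\end{proof}

\section{Proof of the results in Section \ref{sec:d}}
\label{pf:d}

\subsection{Proof of Theorem \ref{thm:dupper}}

\begin{proof}
By Appendix \ref{pf:upper}, it suffices to rule out a contrast $\nu$ with $Y^T\nu=0$. Suppose that one exists for the classes $k,l$. Write $\omega=\omega_p(\Lambda)$, $R=\Lambda(L_w+\Lambda)^{-1}$ and $a=|\nu|$. Since $R$ is block diagonal, we may normalize so that $\|R\nu\|=\|Ra\|=1$.

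Let $U$ be the diagonal matrix equal to $1$ on classes $k,l$ and to $-1$ elsewhere. Put $A_0=(A+UAU)/2$ and $A_1=(A-UAU)/2$, which have norm at most one. For complex $\zeta$, define
\[
\Psi(\zeta)=\big[\Lambda(L_w+\Lambda+\mu A_0+\zeta\mu A_1)^{-1}\big]^p\,\nu .
\]
Let $b=\Lambda/(4p\mu)\ge5\sqrt\omega$. For $|\zeta|\le b$, the matrix in brackets equals $(I+X)^{-1}R$ with $\|X\|\le1/(2p)$. Hence $\Psi$ is holomorphic on this disc and $\|\Psi(\zeta)\|\le(1-1/(2p))^{-p}\le2$.

We have $\Psi(-\zeta)=U\Psi(\zeta)$. The function $\frac12(\Psi(\zeta)+\Psi(-\zeta))-\Psi(0)$ is bounded by $4$ and has a double zero at the origin. The Schwarz lemma gives
\[
\|\Psi(0)\|\le\|\Psi(1)\|+4/b^2 .
\]
Since $Y^T\nu=0$, the vector $\nu$ is a combination of eigenvectors of $H$ with eigenvalues at least $\Lambda-\mu\ge3\Lambda/4$. Thus $\|\Psi(1)\|\le2(4/7)^{p-1}\le0.13/\omega$, by the choice of $p$. It follows that $\|\Psi(0)\|\le0.29/\omega$.

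On the other hand, $\Psi(0)$ involves only the classes $k$ and $l$. On these classes, changing the sign on class $l$ turns $\nu$ into $a$ and $A_0$ into $-A_0$. The matrix in brackets becomes $\sum_{i\ge0}(\mu RA_0/\Lambda)^iR$, which dominates $R$ entrywise. Therefore
\[
\|\Psi(0)\|\ge\|R^pa\|\ge(1+1/p)^{-p}\,\|\Pi_{\Lambda/p}\,a\|\ge\frac1{e\,\omega}>\frac{0.29}{\omega},
\]
which is a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dlower}}

\begin{proof}
Let $\omega=\omega_1(\Lambda)$. If $\omega\le10^4$, apply Lemma \ref{lem:twin}. There are at least $j+1$ eigenvalues in $[0,\Lambda]$, and $7\Lambda\le700\Lambda/\sqrt\omega$.

Otherwise, let $a$ attain $\omega$, with $\|\Pi_\Lambda a\|=1$. By the block structure, we may take $a$ supported on one class. In the notation of Lemma \ref{lem:spike}, $\omega^2\le1+\varrho^2$, so $\varrho\ge\omega/2\ge5000$. That lemma gives $\mu^*(G,d)\le6\Lambda/\sqrt\omega$ for all $d\le Mj$, and $Mj\ge M(j+1)/2$.
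\end{proof}

\section{Proof of the results in Section \ref{sec:manifold}}

\subsection{Proof of Corollary \ref{cor:sample}}
\label{pf:sample}

\begin{proof}
Divide the cube into $m^D$ cells. Here $m\asymp1/r$ is a power of two, at least four, and so large that samples in equal or adjacent cells are joined. By Chernoff's bound, with probability at least $1-1/n$ every cell contains $\asymp nr^D$ samples. On this event all degrees are $\asymp nr^D$ and $\pi_i\asymp1/n$. Norms in this proof are those of $L^2(\pi)$.

For dyadic $\ell\le m$, let $E_\ell$ take $\pi$-means over the dyadic blocks of $\ell^D$ cells. The edges inside the cells control the variance within cells. By Jensen's inequality, the edges between adjacent cells control the differences of the cell means. The Poincar\'e inequality for a grid of side $\ell$ therefore gives
\begin{equation}
\label{eq:poincare}
\|u-E_\ell u\|^2\lesssim\ell^2\langle u,\cL u\rangle .
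\end{equation}
Taking $\ell=m$ gives $\lambda\gtrsim r^2$. Testing with a coordinate function of the cube gives $\lambda\lesssim r^2$.

Fix a vertex $x$. Let $u_0$ be the density of the walk after its first jump from $x$, and put $F(t)=\|P_tu_0\|^2$. Then $F(0)\lesssim m^D$. Every probability density $u$ satisfies $\|E_\ell u\|^2\lesssim(m/\ell)^D$, so \eqref{eq:poincare} yields
\[
F(t)\le-C\ell^2F'(t)+C(m/\ell)^D .
\]
Over a time of order $\ell^2$, the excess of $F$ over $C(m/\ell)^D$ thus shrinks by a factor $2^{D+1}$. Induction over dyadic $\ell$ gives $F(C'\ell^2)\lesssim(m/\ell)^D$ for a suitable $C'$.

With $\ell=m$, the spectral gap now gives $\|P_tu_0-1\|\lesssim e^{-\lambda(t-C'm^2)}$ for $t\ge C'm^2$. The first jump occurs before time $3$ with probability at least $0.95$. Hence $\tau\lesssim r^{-2}$. Conversely, $\tau\ge(\log2)/\lambda$.

Let $\psi_j$ be orthonormal eigenfunctions of $\cL$ with eigenvalues $t_j$. Then
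\[
F(t)=\sum_j(1-t_j)^2e^{-2tt_j}\psi_j(x)^2 .
\]
Choosing $\ell\asymp s^{-1/2}$ gives $\sum_{t_j\le s}\psi_j(x)^2\lesssim(sm^2)^{D/2}$ for $\lambda\le s\le1/2$. Also $\sum_j\psi_j(x)^2=1/\pi_x\asymp n$. Summing over dyadic ranges of eigenvalues,
\[
\Gamma_q^2=\max_x\sum_{t_j>0}\frac{\psi_j(x)^2}{t_j^{2q}}\lesssim n+m^{4q}+m^D\log m\lesssim n+r^{-4q}.
\]
The reverse inequality follows from $\Gamma_q^2\ge\sum_{t_j>0}t_j^{-2q}$, since $t_j\le2$ and $\lambda\asymp r^2$. Therefore
\[
T\asymp r^{-1}(n+r^{-4})^{1/4},\qquad(T'/T)^4\lesssim r^4+\frac1{nr^4}.
\]
Theorems \ref{thm:sharp} and \ref{thm:balsharp} complete the proof.
\end{proof}

\subsection{Proof of Corollary \ref{cor:grid}}
\label{pf:grid}

\begin{proof}
We work on one class, with $n=m^D$. The character with frequency $\xi\in(-m/2,m/2]^D$ has eigenvalue $\asymp|\xi|^2/m^2$. Let $\Xi_s$ be the set of frequencies with eigenvalue below $s$. Then $|\Xi_s|\asymp\min\{n,\,1+ns^{D/2}\}$.

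Let $s\le s'$ and $a\ge0$. Choose a cube $U$ of frequencies with $U-U\subset\Xi_s$ and $|U|\asymp|\Xi_s|$, and let $F=1_U*1_{-U}$. Both $F$ and $|\hat a|^2$ have nonnegative Fourier coefficients. For every $\xi_0$, it follows that
\[
\sum_\xi F(\xi-\xi_0)|\hat a(\xi)|^2\le\sum_\xi F(\xi)|\hat a(\xi)|^2\le|U|\,\|\Pi_sa\|^2 .
\]
Sum over $\xi_0\in\Xi_{s'}+U-U$, a set of size $\lesssim|\Xi_{s'}|$. Since $\sum F=|U|^2$, we obtain
\[
\|\Pi_{s'}a\|^2\lesssim\frac{|\Xi_{s'}|}{|\Xi_s|}\,\|\Pi_sa\|^2 .
\]
Let $R=\Lambda(L_G+\Lambda)^{-1}$ and $\Omega^2=\tr(R^2)/|\Xi_\Lambda|\ge1/4$. Take $s=\Lambda/p$ and integrate against the measure $-d(\Lambda^2/(s'+\Lambda)^2)$, using $\|\Pi_{s'}a\|\le\|\Pi_sa\|$ for $s'<s$. This gives
\[
\omega_p(\Lambda)^2\lesssim\frac{\tr(R^2)}{|\Xi_{\Lambda/p}|}\lesssim p^{D/2}\,\Omega^2 .
\]
Taking for $a$ a point mass gives $\omega_1(\Lambda)\ge\Omega$.

Now let $\Lambda\asymp x^{2/D}$. Then $|\Xi_\Lambda|\asymp xn$ and $\tr(R^2)\asymp xn+\sum_{xn<i\le n}(xn/i)^{4/D}$. Hence $\Omega^2$ is of order $1$ for $D\le3$, of order $\log(1/x)$ for $D=4$, and of order $x^{4/D-1}$ for $D\ge5$.

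The eigenvalue in Theorem \ref{thm:dupper} is of order $x^{2/D}$, and that theorem applies with an integer $p\asymp\log(2+\Omega)$. If $c_D$ is small, there is also an eigenvalue $\Lambda\asymp x^{2/D}$ with $|\Xi_{\Lambda/16}|\ge2d/M$, to which Theorem \ref{thm:dlower} applies. Together they give
\[
x^{2/D}\,\Omega^{-1/2}\,p^{-1-D/8}\lesssim\mu^*(G,d)\lesssim x^{2/D}\,\Omega^{-1/2},
\]
which is the claim.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Abbe et~al.(2020)]{Abbe20}
E.~Abbe, J.~Fan, K.~Wang, and Y.~Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. \emph{Annals of Statistics}, 48, 2020.

\bibitem[Basu et~al.(2017)]{Basu17}
R.~Basu, J.~Hermon, and Y.~Peres. Characterization of cutoff for reversible Markov chains. \emph{Annals of Probability}, 45, 2017.

\bibitem[Belkin and Niyogi(2003)]{Belkin03}
M.~Belkin and P.~Niyogi. Laplacian eigenmaps for dimensionality reduction and data representation. \emph{Neural Computation}, 15, 2003.

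\bibitem[Bilu and Linial(2006)]{Bilu06}
Y.~Bilu and N.~Linial. Lifts, discrepancy and nearly optimal spectral gap. \emph{Combinatorica}, 26, 2006.

\bibitem[Boedihardjo et~al.(2021)]{Boedihardjo21}
M.~Boedihardjo, S.~Deng, and T.~Strohmer. A performance guarantee for spectral clustering. \emph{SIAM Journal on Mathematics of Data Science}, 3, 2021.

\bibitem[Damle and Sun(2020)]{Damle20}
A.~Damle and Y.~Sun. Uniform bounds for invariant subspace perturbations. \emph{SIAM Journal on Matrix Analysis and Applications}, 41, 2020.

\bibitem[Diaconis and Saloff-Coste(1996)]{Diaconis96}
P.~Diaconis and L.~Saloff-Coste. Nash inequalities for finite Markov chains. \emph{Journal of Theoretical Probability}, 9, 1996.

\bibitem[Eldridge et~al.(2018)]{Eldridge18}
J.~Eldridge, M.~Belkin, and Y.~Wang. Unperturbed: spectral analysis beyond Davis--Kahan. In \emph{Algorithmic Learning Theory}, 2018.

\bibitem[Garc\'ia~Trillos et~al.(2021)]{Trillos21}
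N.~Garc\'ia~Trillos, F.~Hoffmann, and B.~Hosseini. Geometric structure of graph Laplacian embeddings. \emph{Journal of Machine Learning Research}, 22, 2021.

\bibitem[Guattery and Miller(1998)]{Guattery98}
S.~Guattery and G.~L. Miller. On the quality of spectral separators. \emph{SIAM Journal on Matrix Analysis and Applications}, 19, 1998.

\bibitem[HaoChen et~al.(2021)]{HaoChen21}
J.~Z. HaoChen, C.~Wei, A.~Gaidon, and T.~Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. In \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem[Kato(1966)]{Kato66}
T.~Kato. \emph{Perturbation Theory for Linear Operators}. Springer, 1966.

\bibitem[Mitrophanov(2005)]{Mitrophanov05}
A.~Yu. Mitrophanov. Sensitivity and convergence of uniformly ergodic Markov chains. \emph{Journal of Applied Probability}, 42, 2005.

\bibitem[\"Ornek and Vural(2019)]{Ornek19}
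C.~\"Ornek and E.~Vural. Nonlinear supervised dimensionality reduction via smooth regular embeddings. \emph{Pattern Recognition}, 87, 2019.

\bibitem[Peng et~al.(2017)]{Peng17}
R.~Peng, H.~Sun, and L.~Zanetti. Partitioning well-clustered graphs: spectral clustering works! \emph{SIAM Journal on Computing}, 46, 2017.

\bibitem[Raducanu and Dornaika(2012)]{Raducanu12}
B.~Raducanu and F.~Dornaika. A supervised non-linear dimensionality reduction approach for manifold learning. \emph{Pattern Recognition}, 45, 2012.

\bibitem[Schiebinger et~al.(2015)]{Schiebinger15}
G.~Schiebinger, M.~J. Wainwright, and B.~Yu. The geometry of kernelized spectral clustering. \emph{Annals of Statistics}, 43, 2015.

\bibitem[Shapiro(1975)]{Shapiro75}
H.~S. Shapiro. Majorant problems for Fourier coefficients. \emph{Quarterly Journal of Mathematics}, 26, 1975.

\bibitem[Vural and Guillemot(2015)]{Vural15}
E.~Vural and C.~Guillemot. A study of the classification of low-dimensional data with supervised manifold learning. arXiv:1507.05880, 2015.

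\end{thebibliography}

\end{document}
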